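# Bounding User Contributions Is Nearly Minimax Optimal for Every Linear Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the release of an arbitrary linear statistic $Ax\in\mathbb R^d$ of bounded samples under user-level differential privacy (DP). The $L$ users own arbitrary numbers of samples, and error is measured on the worst dataset. We ask how much is lost by bounding user contributions and adding noise, compared with the best of *all* private mechanisms. Our main result concerns pure $\varepsilon$-DP with $\varepsilon\le1$. Replacing $A$ by a matrix of small sensitivity and adding data-independent noise loses a factor $O(\log^3L)$ in $\ell_1$-error and $O(\log^2L)$ in $\ell_2$-error, whatever the statistic, its dimension, and the numbers of samples. A loss of nearly $\sqrt{\log L}$ is sometimes unavoidable. Under $\rho$-zero-concentrated DP with $\rho\le1$, the loss is an absolute constant in both norms, and a semidefinite program finds a mechanism whose mean squared error is within a factor $\pi+O(\sqrt\rho)$ of the minimax value.

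## I. Introduction

This article concerns linear statistics of bounded samples under user-level differential privacy, which protects all the samples of a user at once. The sample mean is the simplest such statistic. Others are the means of several regions or time slots, running sums, and least-squares coefficients with public features and private labels. In these problems, users differ both in how many samples they own and in the directions in which their samples move the answer.

The usual response is to bound each user's contribution and add noise, accepting some bias in exchange for less noise [2], [3]. Rameshwar and Tandon [1] judged such strategies by their error on the worst dataset. They found the best clipping strategy for the sample mean under Laplace noise, and asked for the best strategies for other statistics. Behind this lies a more basic question: is bounding contributions the right approach at all? A general mechanism may be nonlinear, may spend part of its budget learning about the data, and may adapt its noise to the dataset.

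Existing optimality results do not settle this question. Worst-case rates for means and frequencies under heterogeneous privacy demands appear in [4]. For general linear queries, data-independent noise is nearly optimal when the dataset size is unrestricted [5]–[7], and Gaussian noise is nearly optimal among unbiased mechanisms [8]. Either assumption removes the trade-off that bounding exploits. Matrix mechanisms for repeated participation [10] are likewise optimized within an unbiased class. The closest result is that of Nikolov, Talwar, and Zhang [9], whose nonlinear mechanisms for datasets of bounded size are optimal up to factors polylogarithmic in $d$ and in the size of the data universe. Their users all draw from one domain, so the model does not capture heterogeneous contributions. Moreover, a user with $m$ binary samples makes the logarithm of the universe size at least $m$.

In this work, we answer the question for every linear statistic and every assignment of samples to users. We give an explicit formula, extending that of [1], which determines the minimax error under pure DP up to powers of $\log L$. A variant determines it under concentrated DP up to a constant. In both cases a linear bounding strategy attains the bound. For comparison, the analogous theorem on linear estimators in non-private Gaussian models [11] loses a logarithmic factor. We also show that a growing loss is necessary under pure DP, and that the results fail for $\ell_\infty$-error.

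## II. Notation and Preliminaries

### A. Notation

We write $|z|$ for the Euclidean norm, and $\|T\|$ and $\|T\|_F$ for the spectral and Frobenius norms. We set $\|T\|_{\infty\to p}=\max_{\|x\|_\infty\le1}\|Tx\|_p$. The letter $G$ denotes a standard Gaussian vector, $\Phi$ the standard normal distribution function, and $c$ an absolute constant that may change between occurrences. The Gaussian width of a set is $w(\mathcal K)=\mathbb E\sup_{z\in\mathcal K}\langle z,G\rangle$.

A *correlation matrix* is positive semidefinite with unit diagonal. A *weight matrix* $Q$ is diagonal, with positive entries $q_k$ of sum at most $1$. By Cauchy–Schwarz, $\|z\|_1\le|Q^{-1/2}z|$.

### B. Problem Formulation

A dataset is a vector $x\in[-1,1]^N$. The indices are partitioned into known consecutive blocks $S_1,\dots,S_L$. User $\ell$ owns the $m_\ell=|S_\ell|$ samples in $S_\ell$, and $m^\star=\max_\ell m_\ell$. We wish to release $Ax$, for a known nonzero $A\in\mathbb R^{d\times N}$. Other intervals, and vector samples in a cube, reduce to this setting. For a matrix $B$ with $N$ columns, $B_\ell$ is the block of columns indexed by $S_\ell$.

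### C. Differential Privacy

Two datasets are neighbours if they differ only within one block. A mechanism $M$ is *$\varepsilon$-DP* if $\Pr[M(x)\in Y]\le e^\varepsilon\Pr[M(x')\in Y]$ for all neighbours and all events $Y$. It is *$\rho$-zCDP* if the Rényi divergence of each order $\alpha>1$ between $M(x)$ and $M(x')$ is at most $\rho\alpha$.

We use three facts from [13]. First, $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP. Second, zCDP parameters add under composition. Third, adding $G$ to a function of Euclidean sensitivity $\sqrt{2\rho}$ gives $\rho$-zCDP.

Let $P_0,P_1,P_2$ be laws with means $z_0,z_1,z_2$, and let $P_0$ have covariance $\Sigma$. Applying Cauchy–Schwarz to $\int\langle h,z-z_0\rangle\,d(P_1-P_2)$ gives the Hammersley–Chapman–Robbins inequality
$$\langle h,z_1-z_2\rangle^2\le h^\top\Sigma h\int\frac{(dP_1-dP_2)^2}{dP_0}.\tag{1}$$
Let $4\kappa_\rho$ be the supremum of this integral over triples whose pairwise Rényi divergences obey the $\rho$-zCDP bounds. Put $K_\rho=\frac\pi2(1+2\kappa_\rho/\rho)$. The appendix shows that $\kappa_\rho\le e^{2\rho}-1$, and that $K_\rho\le\pi+O(\sqrt\rho)$ as $\rho\to0$.

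### D. The Worst-Case Error Metric

For $p\in\{1,2\}$, the worst-case error of $M$ is
$$E^{(p)}(M)=\sup_x\big(\mathbb E\|M(x)-Ax\|_p^p\big)^{1/p}.$$
Let $R^{(p)}_\varepsilon$ and $R^{(p)}_\rho$ be its infima over all $\varepsilon$-DP and all $\rho$-zCDP mechanisms. Throughout, the letter in the subscript identifies the privacy notion.

## III. Worst-Case Errors of Linear Bounding Strategies

### A. On Linear Bounding Strategies

A *linear bounding mechanism* has the form $M(x)=Bx+Z$, where the law of $Z$ does not depend on $x$. The matrix $B$ may shrink a sample in some output directions and keep it in others. Let $\overline R^{(p)}_\varepsilon$ and $\overline R^{(p)}_\rho$ be the infima of the error over private mechanisms of this form. Considering the datasets $0$, $x$, and $-x$ shows that $\mathbb E\|Z\|_1$ and $\|A-B\|_{\infty\to1}$ are both at most $E^{(1)}(M)$. The bias-plus-noise metric of [1] is therefore within a factor $2$ of $E^{(1)}(M)$.

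Let $U$ be a matrix with columns $u_1,\dots,u_N$ and any number of rows. We call it

- *$\varepsilon$-admissible* if $\sum_{i\in S_\ell}|u_i|\le\varepsilon/2$ for all $\ell$;
- *$\rho$-admissible* if $\|U_\ell\|_{\infty\to2}\le\sqrt{\rho/2}$ for all $\ell$.

For either notion, define
$$\Gamma(A)=\inf\big\{\|C\|_{\infty\to2}+\|W\|_F:\ A=C+WU,\ U\text{ admissible}\big\}.\tag{2}$$
Here $C$ is the discarded part of the statistic. We set $\Gamma^{(2)}=\Gamma$ and $\Gamma^{(1)}(A)=\inf_Q\Gamma(Q^{-1/2}A)$, where the infimum is over weight matrices. For the scalar sample mean,
$$\Gamma_\varepsilon(A)=\frac1N\min_{T\ge0}\Big(\sum_\ell(m_\ell-T)_++\frac{2T}\varepsilon\Big),$$
which is exactly the optimal error found in [1] for a range of length $2$.

We will use the inequalities
$$\Gamma(TA)\le\|T\|\,\Gamma(A),\qquad\Gamma(A_1+A_2)\le2\Gamma(A_1)+2\Gamma(A_2),\qquad\Gamma\Big(\sum_{j\le J}A_j\Big)\le2J^{3/2}\max_j\Gamma(A_j).\tag{3}$$
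The first is immediate. For the others, stack the matrices $U_j/J$ and take $W=J[W_1,\dots,W_J]$.

### B. On Worst-Case Errors of Linear Bounding Strategies

**Proposition III.1.** *For $p\in\{1,2\}$, we have $\overline R^{(p)}_\rho\le\Gamma^{(p)}_\rho(A)$ and $\overline R^{(p)}_\varepsilon\le c\sqrt{\log2L}\;\Gamma^{(p)}_\varepsilon(A)$.*

The proof for pure DP rests on a multivariate version of Huber's density [14].

**Lemma III.1.** *Let $\Theta\subseteq\mathbb R^n$ be closed, convex, and symmetric, with $\Pr[G\in\Theta]\ge\Phi(2)$. Put*
$$\psi(z)=\sup_{\theta\in\Theta}\big(\langle\theta,z\rangle-|\theta|^2/2\big).$$
*Then $e^{-\psi}$ is integrable, and a vector $Z$ with density proportional to it has mean zero and covariance at most $3I$.*

*Proof.* We have $2\psi(z)=|z|^2-\operatorname{dist}(z,\Theta)^2$. Fix $|y|\le1$ and let $\Delta=\operatorname{dist}(G+y,\Theta)$. The Neyman–Pearson lemma gives $\Pr[G+y\in\Theta]\ge\Phi(1)$. Gaussian isoperimetry [15] then gives $\Pr[\Delta>t]\le1-\Phi(1+t)\le\frac12e^{-(1+t)^2/2}$. Hence
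$$(2\pi)^{-n/2}\int e^{\langle y,z\rangle-\psi(z)}dz=e^{|y|^2/2}\,\mathbb Ee^{\Delta^2/2}\le e^{1/2}\Big(1+\tfrac12e^{-1/2}\int_0^\infty te^{-t}dt\Big)<2.15.$$
At $y=0$ the left side is at least $1$. Since $Z$ is symmetric, $1+\frac12\mathbb E\langle y,Z\rangle^2\le\mathbb E\cosh\langle y,Z\rangle\le2.15$. ∎

*Proof of Proposition III.1.* Let $p=2$ and $A=C+WU$. If $U$ is $\rho$-admissible, then $W(Ux+G)$ is $\rho$-zCDP, with mean squared error $|Cx|^2+\|W\|_F^2$.

If $U$ is $\varepsilon$-admissible, put $\lambda=1+\sqrt{2\log50L}$ and
$$\Theta=\Big\{\theta:\ \sum_{i\in S_\ell}|\langle\theta,u_i\rangle|\le\lambda\varepsilon/2\ \text{ for all }\ell\Big\}.$$
Each of these sums is $(\varepsilon/2)$-Lipschitz in $\theta$ and has Gaussian mean at most $\varepsilon/2$. Gaussian concentration and a union bound give $\Pr[G\in\Theta]\ge0.98>\Phi(2)$.

Release $W(Ux+\lambda Z)$, with $Z$ from Lemma III.1. For neighbours $x,x'$, a shift by $v=U(x-x')/\lambda$ changes $\psi$ by at most $\sup_{\theta\in\Theta}|\langle\theta,v\rangle|\le\varepsilon$. The mechanism is thus $\varepsilon$-DP, and its mean squared error is at most $|Cx|^2+3\lambda^2\|W\|_F^2$.

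For $p=1$, release $Q^{-1/2}Ax$ in this way and multiply the output by $Q^{1/2}$. ∎

Our main result is that no mechanism does much better.

**Theorem III.1.** *Let $0<\varepsilon\le1$, $p\in\{1,2\}$, and $n=\min\{d,L\}$. For every $A$ and every partition of the samples,*
$$\frac{\Gamma^{(p)}_\varepsilon(A)}{c\,\min\{\log^{7/2-p}(2n),\ \sqrt{m^\star}\}}\ \le\ R^{(p)}_\varepsilon\ \le\ \overline R^{(p)}_\varepsilon\ \le\ c\sqrt{\log2L}\;\Gamma^{(p)}_\varepsilon(A).$$

Under zCDP the logarithms disappear. Let $\mathrm{SDP}_\rho(A)$ be the minimum of $\operatorname{tr}\Lambda_0+\operatorname{tr}\Sigma$, over matrices $B,\Sigma$ and diagonal matrices $\Lambda_0,\dots,\Lambda_L$, subject to
$$\begin{pmatrix}I&A-B\\(A-B)^\top&\Lambda_0\end{pmatrix}\succeq0,\qquad\begin{pmatrix}\Sigma&B_\ell\\B_\ell^\top&\Lambda_\ell\end{pmatrix}\succeq0,\qquad\operatorname{tr}\Lambda_\ell\le\frac\rho2\quad(1\le\ell\le L).\tag{4}$$
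At a feasible point, Schur complements give $\|A-B\|_{\infty\to2}^2\le\operatorname{tr}\Lambda_0$ and $B=\Sigma^{1/2}U$ with $U_\ell^\top U_\ell\preceq\Lambda_\ell$. This $U$ is $\rho$-admissible. Hence an optimal point gives a $\rho$-zCDP mechanism $Bx+\Sigma^{1/2}G$ with mean squared error at most $\mathrm{SDP}_\rho(A)$. It also shows that $\Gamma_\rho(A)\le\sqrt{2\,\mathrm{SDP}_\rho(A)}$.

**Theorem III.2.** *For every $A$, every partition, and every $\rho>0$,*
$$\big(R^{(2)}_\rho\big)^2\le\mathrm{SDP}_\rho(A)\le K_\rho\big(R^{(2)}_\rho\big)^2.$$
*Moreover, if $\rho\le1$ and $p\in\{1,2\}$, then $\Gamma^{(p)}_\rho(A)/c\le R^{(p)}_\rho\le\overline R^{(p)}_\rho\le\Gamma^{(p)}_\rho(A)$.*

We make three remarks. First, under pure DP, linear bounding loses at most $c\log^{4-p}(2L)$, and also at most $c\sqrt{m^\star\log2L}$. For bounded $m^\star$, Section V shows that this is sharp up to a power of $\log\log L$.

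Second, the two formulas differ only in the meaning of admissibility. Under pure DP it is nearly optimal to *divide* each user's budget among that user's samples, whereas zCDP can exploit the joint geometry of those samples.

Third, no quantity computable in polynomial time can achieve a factor smaller than $\pi/2$ in Theorem III.2, unless P = NP. Indeed, comparing $x$ with $-x$ and using Pinsker's inequality places $(R^{(2)}_\rho)^2$ between $(1-L\sqrt\rho)\|A\|_{\infty\to2}^2$ and $\|A\|_{\infty\to2}^2$. The latter is NP-hard to approximate within any constant factor below $\pi/2$ [16].

## IV. Optimality Among All Mechanisms

Only the lower bounds remain. We prove Theorem III.2 first, since Theorem III.1 uses it.

### A. On Passing from $\ell_2$ to $\ell_1$

The next lemma, in the spirit of Maurey's factorization theorems [17], allows us to ignore coordinates of small total weight. Fix $\delta=1/144$. Call a diagonal matrix $D$ *$Q$-large* if $0\preceq D\preceq I$ and $\operatorname{tr}(Q(I-D))\le\delta$.

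**Lemma IV.1.** *Let $\Gamma$ be either quantity in (2). Suppose that for every weight matrix $Q$, some $Q$-large $D$ satisfies*
$$\Gamma(DQ^{-1/2}A)\le b+\tfrac1{12}\Gamma(Q^{-1/2}A).$$
*Then $\Gamma^{(1)}(A)\le6b$.*

*Proof.* The matrix $Q'=\frac12Q+\frac1{2\delta}Q(I-D)$ is a weight matrix. For $T=Q'^{-1/2}Q^{1/2}$, we have $\|T\|\le\sqrt2$ and $\|T(I-D)\|\le\sqrt{2\delta}=\sqrt2/12$. Write
$$Q'^{-1/2}A=TDQ^{-1/2}A+T(I-D)Q^{-1/2}A.$$
By (3), $\Gamma^{(1)}(A)\le3b+\frac12\Gamma(Q^{-1/2}A)$. Now take the infimum over $Q$. ∎

### B. On Concentrated Privacy

We extract a linear mechanism from an arbitrary one by running it on a rounded Gaussian dataset. The rounding comes from the proof of the little Grothendieck inequality [12], and the use of (1) follows [8]. The new point is that a single random dataset tests the bias and all $L$ sensitivities together.

Fix $\mu\in(0,1]$, an $N\times N$ correlation matrix $X$, and $m_\ell\times m_\ell$ correlation matrices $Y_\ell$. Put $s=\rho/(\rho+2\kappa_\rho)$ and
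$$V=\big[\sqrt s\,X^{1/2},\ \ \sqrt{1-s}\,\operatorname{diag}(Y_1^{1/2},\dots,Y_L^{1/2})\big].$$
The rows of $V$ are unit vectors. Let $\xi=(\xi_0,\xi_1,\dots,\xi_L)$ and $\xi'$ be independent standard Gaussian vectors, partitioned like the columns of $V$. Define the dataset
$$x(\xi)=\mathbb E\big[\operatorname{sign}\big(V(\mu\xi+\sqrt{1-\mu^2}\,\xi')\big)\ \big|\ \xi\big].$$
Its $i$th entry is a function of $(V\xi)_i$. In particular, for $\ell\ge1$, the vector $\xi_\ell$ affects only the samples of user $\ell$.

**Lemma IV.2.** *Let $M$ be $\rho$-zCDP, let $A'\in\mathbb R^{d\times N}$, and suppose that*
$$K_\rho\mu^{-2}\,\mathbb E|M(x(\xi))-A'x(\xi)|^2\le b.$$
*For each $\eta>0$, there are $B$ and $\Sigma\succ0$ such that*
$$\operatorname{tr}\big((A'-B)X(A'-B)^\top\big)+\operatorname{tr}\Sigma\le b+\eta,\qquad\operatorname{tr}\big(\Sigma^{-1}B_\ell Y_\ell B_\ell^\top\big)\le\rho/2\quad\text{for all }\ell.\tag{5}$$

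*Proof.* Put $\gamma=\mu\sqrt{2/\pi}$, so that $\mathbb E[x(\xi)\xi^\top]=\gamma V$ and $\gamma^2s=\mu^2/K_\rho$. Let $\overline M(\xi)$ and $\Sigma(\xi)$ be the mean and covariance of $M(x(\xi))$ given $\xi$, and let $\Sigma_0=\mathbb E\Sigma(\xi)$. Since $\overline M$ depends only on $V\xi$, the matrix $\mathbb E[\overline M\xi^\top]$ vanishes on $\ker V$. It therefore equals $\gamma BV$ for some $B$.

Thus $\mathbb E[(\overline M-A'x)\xi_0^\top]=\gamma\sqrt s\,(B-A')X^{1/2}$. Bessel's inequality gives
$$\gamma^2s\operatorname{tr}\big((A'-B)X(A'-B)^\top\big)+\operatorname{tr}\Sigma_0\le\mathbb E|\overline M-A'x|^2+\operatorname{tr}\Sigma_0\le\gamma^2s\,b.$$
The first part of (5) follows with $\Sigma=\Sigma_0/(\gamma^2s)+(\eta/d)I$.

Next, fix $\ell\ge1$. Obtain $\xi^-$ from $\xi$ by negating $\xi_\ell$, and obtain $\xi^\circ$ by replacing $\xi_\ell$ with an independent copy. The three resulting datasets differ only within $S_\ell$. For any $d\times m_\ell$ matrix $H$, inequality (1) gives
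$$\begin{aligned}\gamma\sqrt{1-s}\,\operatorname{tr}(H^\top B_\ell Y_\ell^{1/2})&=\tfrac12\,\mathbb E\langle\overline M(\xi)-\overline M(\xi^-),H\xi_\ell\rangle\\&\le\mathbb E\sqrt{\kappa_\rho\,\xi_\ell^\top H^\top\Sigma(\xi^\circ)H\xi_\ell}\ \le\ \sqrt{\kappa_\rho\operatorname{tr}(H^\top\Sigma_0H)}.\end{aligned}$$
The last step uses Jensen's inequality and the independence of $\xi_\ell$ and $\xi^\circ$. Take $H=\Sigma^{-1}B_\ell Y_\ell^{1/2}$ and use $\Sigma_0\preceq\gamma^2s\Sigma$. We obtain $\operatorname{tr}(\Sigma^{-1}B_\ell Y_\ell B_\ell^\top)\le\kappa_\rho s/(1-s)=\rho/2$. ∎

**Lemma IV.3.** *Let $\mathcal A$ be a convex set of matrices. Suppose that for all $X,Y_1,\dots,Y_L$ and $\eta>0$, some $A'\in\mathcal A$, $B$, and $\Sigma\succ0$ satisfy (5). Then $\inf_{A'\in\mathcal A}\mathrm{SDP}_\rho(A')\le b$.*

*Proof.* Let $F_0,\dots,F_L$ be the left sides in (5), minus $b$ for $F_0$ and minus $\rho/2$ for the others. For a probability vector $\lambda$, the sum $\sum_\ell\lambda_\ell F_\ell$ is continuous and convex in $(A',B,\Sigma)$. It is linear in $(\lambda,\lambda_0X,\lambda_1Y_1,\dots,\lambda_LY_L)$, which ranges over a compact convex set.

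By Sion's minimax theorem, for each $\eta>0$ a single triple satisfies $F_\ell\le\eta$ for all $\ell$ and all correlation matrices. Multiplying $\Sigma$ by $1+2\eta/\rho$ restores the constraints with right side $\rho/2$. For symmetric $F$, semidefinite duality gives
$$\max_X\operatorname{tr}(FX)=\min\{\operatorname{tr}\Lambda:\ \Lambda\text{ diagonal},\ \Lambda\succeq F\}.$$
We thus obtain a feasible point of (4) with value at most $(1+2\eta/\rho)(b+\eta)$. Let $\eta\to0$. ∎

*Proof of Theorem III.2.* Lemmas IV.2 and IV.3, with $\mu=1$ and $\mathcal A=\{A\}$, give $\mathrm{SDP}_\rho(A)\le K_\rho E^{(2)}(M)^2$ for every $\rho$-zCDP mechanism $M$. This proves the claims for $p=2$.

For $p=1$, let $M$ be $\rho$-zCDP with $E^{(1)}(M)\le R$. Fix $Q$, and put $\tilde A=Q^{-1/2}A$ and $g=\Gamma_\rho(\tilde A)>0$. Choose a decomposition $\tilde A=C+WU$ of cost at most $2g$ in (2). Let $M_0(x)=W(Ux+G)$, run independently of $M$. We use $M_0$ to truncate the large errors of $M$.

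Fix $X,Y_1,\dots,Y_L$, and let $x=x(\xi)$ be the dataset above with parameters $2\rho$ and $\mu=1/\sqrt3$. Let $\nu_k$ be the $L^4$ norm of the $k$th coordinate of $M_0(x)-\tilde Ax=WG-Cx$. Nelson's hypercontractive inequality [18] states that Gaussian smoothing with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. Hence $\|(Cx)_k\|_{L^4}\le\|(C\operatorname{sign}(V\xi))_k\|_{L^2}$, and so
$$|\nu|\le3^{1/4}\|W\|_F+\|C\|_{\infty\to2}\le3g.$$
Let $D$ be the diagonal indicator of the set $\{k:\nu_k\le36g\sqrt{q_k}\}$. The remaining coordinates have total weight at most $9/36^2=\delta$, so $D$ is $Q$-large.

For $t>0$, define a $2\rho$-zCDP mechanism $M'$ as follows. If $D_{kk}=0$, output $0$ in coordinate $k$. Otherwise, project $M_k/\sqrt{q_k}$ onto the interval of radius $t\nu_k$ about $M_{0,k}$.

In such a coordinate, let $e,e_0,e'$ be the errors of $Q^{-1/2}M$, $M_0$, and $M'$. If $|e_0|\le t\nu_k$, the interval contains the true value, so $e'^2\le2t\nu_k|e|$. Otherwise, $e'^2\le4e_0^2\le4e_0^4/(t\nu_k)^2$. Summing over $k$,
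$$\mathbb E|M'(x)-D\tilde Ax|^2\le72\,tgR+36\,g^2/t^2.$$
Apply Lemmas IV.2 and IV.3 at privacy level $2\rho$, with $\mathcal A=\{D\tilde A:\ D\text{ is }Q\text{-large}\}$. Rescaling $U$ shows that $\Gamma_\rho\le\sqrt2\,\Gamma_{2\rho}$, and $K_{2\rho}\le c$ for $\rho\le1$. Therefore
$$\inf_D\Gamma_\rho(D\tilde A)\le c\big(\sqrt{tgR}+g/t\big).$$
For a large enough absolute constant $t$, the right side is at most $cR+g/24$. Lemma IV.1 now gives $\Gamma_\rho^{(1)}(A)\le cR$. ∎

### C. On Pure Privacy

Volume bounds and repeated halving of the dimension go back to [5], [6]. Those arguments may use many copies of any user, while here each user is available only once. We therefore choose a fractional set of users by maximizing a determinant, as in the construction of Lewis' position. The optimality conditions supply a bounding strategy, and rounding the fractional set supplies the lower bound.

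**Lemma IV.4.** *Let $H\in\mathbb R^{r\times N}$, $\beta>0$, and $\varepsilon\le1$. Let $\mathcal K\subset\mathbb R^r$ be compact and convex, with $w(\mathcal K)\le\beta\sqrt r$. Suppose that an $\varepsilon$-DP mechanism satisfies $\Pr[M(x)-Hx\in\mathcal K]\ge1/2$ for all $x$. Then there is an orthogonal projection $P$ with $\dim\ker P\le r/2$ and $\Gamma_\varepsilon(PH)\le c\beta$.*

*Proof.* Put $\tau=\beta/\sqrt r$. To the columns $h_i$ of $H$, append $\tau e_1,\dots,\tau e_r$ as a dummy block $S_0$, and fix $t_0=1$. Maximize
$$\log|\det W|-\varepsilon\sum_{\ell\ge1}t_\ell,\qquad\text{where }W=\sum_ih_iv_i^\top,$$
over $t_1,\dots,t_L\in[0,1]$ and vectors with $|v_i|\le t_\ell$ for $i\in S_\ell$. The domain is compact and convex. Because of the dummy block, the maximum is attained at an invertible $W$.

*Optimality conditions.* Put $u_i=W^{-1}h_i$ and $\omega_\ell=\sum_{i\in S_\ell}|u_i|$. The maximizer also maximizes the linearized objective $\sum_i\langle u_i,v_i\rangle-\varepsilon\sum_{\ell\ge1}t_\ell$. Hence $v_i=t_\ell u_i/|u_i|$ whenever $u_i\ne0$. For $\ell\ge1$, we also have $t_\ell=1$ if $\omega_\ell>\varepsilon$, and $t_\ell=0$ if $\omega_\ell<\varepsilon$. Omitting zero vectors, the identity $W^{-1}W=I$ and its trace read
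$$\sum_{\ell\ge0}t_\ell\sum_{i\in S_\ell}\frac{u_iu_i^\top}{|u_i|}=I,\qquad\sum_{\ell\ge0}t_\ell\,\omega_\ell=r.\tag{6}$$
In particular, $\varepsilon\sum_{\ell\ge1}t_\ell\le r$ and $\omega_0\le r$. The nuclear norm of a matrix is at most the sum of its column lengths. Applying this to $\tau W^{-1}$ shows that the singular values $\sigma_j$ of $W$ satisfy $\sum_j\tau/\sigma_j\le r$.

Call a user $\ell\ge1$ *heavy* if $\omega_\ell>\varepsilon$. Split $(u_1,\dots,u_N)=U^{\rm h}+U^{\rm l}$ into the columns of heavy users and the rest. Then $U^{\rm l}/2$ is $\varepsilon$-admissible. For a unit vector $\theta$, Cauchy–Schwarz and (6) give
$$\sum_{i\text{ heavy}}|\langle\theta,u_i\rangle|\le\Big(\sum_{i\text{ heavy}}|u_i|\Big)^{1/2}\Big(\sum_{i\text{ heavy}}\frac{\langle\theta,u_i\rangle^2}{|u_i|}\Big)^{1/2}\le\sqrt r.$$
Thus $\|U^{\rm h}\|_{\infty\to2}\le\sqrt r$.

*Rounding.* Let $\mathcal T$ contain each $\ell\ge0$ independently with probability $t_\ell$. Let $\mathcal Z$ be the sum of the segments $[-h_i,h_i]$ over the blocks in $\mathcal T$. Its volume is $2^r\sum_{\mathcal I}|\det H_{\mathcal I}|$, summed over the $r$-sets $\mathcal I$ of selected columns. A given set $\mathcal I$ is selected with probability at least $\prod_{i\in\mathcal I}|v_i|$. The Cauchy–Binet formula and Hadamard's inequality therefore give
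$$2^r|\det W|\le\mathbb E\operatorname{vol}(\mathcal Z).$$

*Packing.* Put $\mathcal K'=\mathcal K+[-\tau,\tau]^r$, and let $k=|\mathcal T|-1$ be the number of real users selected. Every $z\in\mathcal Z$ equals $Hx$ plus a point of $[-\tau,\tau]^r$, where $x$ is supported on these $k$ users. Privacy gives $\Pr[M(0)\in z+\mathcal K']\ge\frac12e^{-\varepsilon k}$. Integrating over $z$ yields
$$\operatorname{vol}(\mathcal Z)\le2e^{\varepsilon k}\operatorname{vol}(\mathcal K').$$
We have $\mathbb Ee^{\varepsilon k}\le\exp(2\varepsilon\sum_{\ell\ge1}t_\ell)\le e^{2r}$ and $w(\mathcal K')\le2\tau r$. Urysohn's inequality [15] states that $\operatorname{vol}(\mathcal K')^{1/r}\le c\,w(\mathcal K')/r$. Together these give $\prod_j\sigma_j\le(c_0\tau)^r$ for an absolute constant $c_0\ge1$.

*Conclusion.* It follows that
$$\sum_j\log_+\frac{\sigma_j}\tau\le r\log c_0+\sum_j\frac\tau{\sigma_j}\le r\log(ec_0).$$
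So at most $r/2$ singular values exceed $(ec_0)^2\tau$. Let $P$ project onto the left singular vectors of the others. Then $\|PW\|\le c\tau$, and the decomposition $PH=PWU^{\rm h}+(2PW)(U^{\rm l}/2)$ has cost at most $c\tau\sqrt r=c\beta$. ∎

For $\ell_1$-error we need the following theorem of Cohen et al. [19, Thm. 2]. *Given an $r$-dimensional subspace $F\subseteq\mathbb R^d$ and numbers $\alpha_k>0$, there is a diagonal $0\preceq D'\preceq I$ such that $\sum_{k:D'_{kk}\ne1}\alpha_k\le r$ and the orthogonal projection $\Pi$ onto $D'F$ satisfies $|\Pi e_k|^2\le\alpha_k$ for all $k$.*

**Lemma IV.5.** *If $\varepsilon\le1$ and $M$ is $\varepsilon$-DP with $E^{(p)}(M)\le R$, then $\Gamma^{(p)}_\varepsilon(A)\le c\log^{7/2-p}(2d)\,R$.*

*Proof.* Put $J=\lfloor\log_2d\rfloor+1$.

Let $p=2$. For any subspace $F$, the projection of $M$ onto $F$ satisfies the hypothesis of Lemma IV.4, with $\mathcal K$ the ball of radius $2R$ and $\beta=2R$. Start with $F=\mathbb R^d$, and repeatedly replace $F$ by the kernel of the resulting projection within $F$. After $J$ steps, $A$ is a sum of at most $J$ matrices, each with $\Gamma_\varepsilon\le cR$. Now apply (3).

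Let $p=1$. Fix $Q$ and put $\tilde A=Q^{-1/2}A$. We show by induction on $j\le J$ that there are a diagonal $0\preceq D_j\preceq I$ and a subspace $F_j$ such that:

1. the coordinates with $(D_j)_{kk}\ne1$ have total weight at most $j\delta/J$;
2. $\dim F_j\le d/2^j$;
3. $D_j\tilde A=A_1+\dots+A_j+H$, for some matrices with $\Gamma_\varepsilon(A_i)\le cJR$ and $\operatorname{range}(H)\subseteq F_j$.

For $j=0$, take $D_0=I$ and $F_0=\mathbb R^d$. For the inductive step we may assume that $r=\dim F_j\ge1$. Apply the quoted theorem to $F_j$ with $\alpha_k=Jrq_k/\delta$, and set $D_{j+1}=D'D_j$. Property 1 is preserved. Since $(I-\Pi)D'H=0$,
$$D_{j+1}\tilde A=\sum_{i\le j}(I-\Pi)D'A_i+\Pi D_{j+1}\tilde A.$$
The matrix $(I-\Pi)D'$ is a contraction, so the bounds on the first $j$ terms do not increase. If $\dim D'F_j\le r/2$, take $F_{j+1}=D'F_j$ and $A_{j+1}=0$.

Otherwise, estimate $\Pi D_{j+1}\tilde Ax$ by $\Pi D_{j+1}Q^{-1/2}M(x)$. By Markov's inequality, with probability at least $1/2$ the error lies in the convex hull of the $2d$ points $\pm2R\,\Pi D_{j+1}Q^{-1/2}e_k$. These points have length at most $2R\sqrt{Jr/\delta}$. Their hull therefore has width at most $cR\sqrt{Jr\log2d}\le cJR\sqrt{\dim D'F_j}$. Lemma IV.4, applied within $D'F_j$, gives a projection $P$. Take $A_{j+1}=P\Pi D_{j+1}\tilde A$ and $F_{j+1}=\ker P$.

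At $j=J$ we have $F_J=\{0\}$, and $D_J$ is $Q$-large. By (3), $\Gamma_\varepsilon(D_J\tilde A)\le cJ^{5/2}R$. Lemma IV.1 completes the proof. ∎

*Proof of Theorem III.1.* Let $M$ be $\varepsilon$-DP with $E^{(p)}(M)\le R$. In view of Lemma IV.5, it remains to prove the bound with $\sqrt{m^\star}$ and the bound with $L$ in place of $d$.

Since $M$ is $(\varepsilon^2/2)$-zCDP, Theorem III.2 gives
$$Q_0^{-1/2}A=C+WU,\qquad\|C\|_{\infty\to2}+\|W\|_F\le cR,\qquad\|U_\ell\|_{\infty\to2}\le\varepsilon/2.$$
Here $Q_0$ is a weight matrix if $p=1$, and the identity if $p=2$. Averaging over random signs shows that $\|U_\ell\|_F\le\|U_\ell\|_{\infty\to2}$. So $U/\sqrt{m^\star}$ is $\varepsilon$-admissible, and $\Gamma_\varepsilon^{(p)}(A)\le c\sqrt{m^\star}R$.

Next, note that $\|U\|_{\infty\to2}\le L$. After its $L^2$ largest singular values are removed, $W$ has spectral norm at most $cR/L$. Hence
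$$A=A'+C',\qquad\operatorname{rank}A'\le L^2,\qquad\|Q_0^{-1/2}C'\|_{\infty\to2}\le cR.$$
Let $F$ be the range of $A'$. Replacing $M(x)$ by an $\ell_p$-nearest point of $F$ gives an $F$-valued $\varepsilon$-DP estimate of $A'x$ with error at most $cR$. For $p=2$, we finish by applying Lemma IV.5 within $F$, followed by (3).

For $p=1$, Talagrand's theorem [20] states that every $k$-dimensional subspace of $\ell_1$ embeds with distortion $2$ into $\ell_1^{d'}$, where $d'\le ck\log2k$. Let $\Psi:F\to\mathbb R^{d'}$ be such a linear map, with $\|z\|_1\le\|\Psi z\|_1\le2\|z\|_1$. Lemma IV.5, applied to $\Psi A'$, gives a weight matrix $Q_1$ with
$$\Gamma_\varepsilon(Q_1^{-1/2}\Psi A')\le c\log^{5/2}(2L)\,R.$$
Let $\Pi$ project orthogonally onto $Q_1^{-1/2}\Psi F$, and put $T=\Psi^{-1}Q_1^{1/2}\Pi$. Then $A'=TQ_1^{-1/2}\Psi A'$, and $\|Tz\|_1\le|z|$ for all $z$. For any operator with this last property, the little Grothendieck theorem [12, Sec. 5] gives a weight matrix $Q_2$ with $\|Q_2^{-1/2}T\|\le2$. Taking $Q=(Q_0+Q_2)/2$ and using (3), we obtain $\Gamma_\varepsilon(Q^{-1/2}A)\le c\log^{5/2}(2L)\,R$. ∎

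## V. Examples

In this section, we exhibit problems on which nonlinear mechanisms beat every linear bounding mechanism, whatever its noise distribution. The first two examples have one sample per user and use the exponential mechanism [21].

### A. A Growing Loss Is Necessary Under Pure DP

**Proposition V.1.** *For all large $d$, there is an instance with $L=2^d$, $m^\star=1$, and $\varepsilon=d^{3/2}/L$ such that, for $p\in\{1,2\}$,*
$$\overline R^{(p)}_\varepsilon\ge\frac{\sqrt{\log L}}{c\,(\log\log L)^{3/2}}\;R^{(p)}_\varepsilon.$$

*Proof.* Index the users by $a\in\{\pm1\}^d$, and let $Ax=L^{-1}\sum_aa\,x_a$. Since $E^{(1)}\le\sqrt d\,E^{(2)}$, it suffices to show that $R^{(2)}_\varepsilon\le c\log^{3/2}(d)/\sqrt d$ and $\overline R^{(1)}_\varepsilon\ge\sqrt d/300$.

The range of the statistic lies in the unit ball, so it has a $(1/d)$-net of size at most $(3d)^d$. Give a net point $y$ the score equal to the least number of samples that must change to bring the statistic within $1/d$ of $y$. This score has sensitivity $1$. With probability at least $1-1/d$, the exponential mechanism returns a point of score at most $\alpha L$, where $\alpha=c\log(d)/\sqrt d$.

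For a unit vector $\theta$ and uniform $a$, the variable $\langle\theta,a\rangle$ is $1$-subgaussian. Changing $\alpha L$ samples therefore moves the statistic by at most $2\alpha\sqrt{2\log(2/\alpha)}$. The error never exceeds $2$, so the first bound follows.

Now suppose that $Bx+Z$ is $\varepsilon$-DP with $\ell_1$-error at most $\sqrt d/300$, and let $b_a$ be the columns of $B$. Khintchine's inequality gives $\sum_a|b_a-a/L|\le\sqrt3\,\|A-B\|_{\infty\to1}$. So at least half of the users satisfy $\|Lb_a-a\|_1\le d/75$. A Hamming ball of radius $d/4$ contains at most an $e^{-d/8}$ fraction of the cube. We can thus choose $e^{d/8}/2$ of these users with pairwise Hamming distances above $d/4$. Their vectors $Lb_a$ are more than $d/3$ apart in $\ell_1$.

Put $k=\lfloor d/(16\varepsilon)\rfloor\ge L/(17\sqrt d)$. The $\ell_1$-balls of radius $\sqrt d/150$ about the chosen points $kb_a$ are disjoint. By Markov's inequality, $Z+kb_a$ lies in its ball with probability at least $1/2$. Each shift by $b_a$ changes probabilities by a factor of at most $e^\varepsilon$. Hence $Z$ lies in each ball with probability at least $e^{-d/16}/2$. These probabilities sum to at least $e^{d/16}/4>1$, a contradiction. ∎

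### B. Other Error Norms and Sample Domains

**Proposition V.2.** *Let $H$ be an $L\times L$ Hadamard matrix, $A=H/L$, $m^\star=1$, and $\varepsilon=L^{-1/2}$. Measure error by $\sup_x(\mathbb E\|M(x)-Ax\|_\infty^2)^{1/2}$. Some $\varepsilon$-DP mechanism has error $O(L^{-1/6}\log^{1/3}L)$, while every $(\varepsilon^2/2)$-zCDP linear bounding mechanism has error at least $1/3$.*

*Proof.* We have $|Ax|\le1$. Rounding coordinates towards zero to multiples of $\alpha$ leaves at most $\alpha^{-2}$ nonzero entries. This gives an $\ell_\infty$-net of log-size at most $c\alpha^{-2}\log L$. The exponential mechanism with score $\|y-Ax\|_\infty$, whose sensitivity is $2/L$, has error at most $\alpha+c\alpha^{-2}\log(L)/\sqrt L$. Take $\alpha=L^{-1/6}\log^{1/3}L$.

Suppose that $Bx+Z$ has error below $1/2$, and let $\Sigma$ be the covariance of $Z$. Taking $x$ to be each row of $H$ in turn, together with its negative, gives $\operatorname{tr}(H^\top B)\ge L/2$. Privacy and (1), with $P_2=P_0$, give $\langle h_i,b_i\rangle\le\sqrt{(2/L)\,h_i^\top\Sigma h_i}$ for the $i$th columns of $H$ and $B$. Summing over $i$ yields $\operatorname{tr}(H^\top B)\le\sqrt{2L\operatorname{tr}\Sigma}$. Hence some $\Sigma_{kk}\ge1/8$. ∎

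Our theorems also do not extend to samples in a high-dimensional simplex, where nonlinear post-processing is known to help [9]. Consider the mean of $L$ such samples, with $d=L^2$, $\varepsilon=1$, and $\ell_2$-error. Laplace noise followed by thresholding has error $O(\sqrt{\log(L)/L})$. On the other hand, a linear mechanism with error at most $1/4$ must shift its $k$th coordinate by at least $1/2$ between the all-zero and all-$e_k$ datasets. Applying (1) one user at a time forces $\Sigma_{kk}\ge1/(8L^2)$ for every $k$, which contradicts the error bound.

## VI. Conclusion

We compared the bounding of user contributions with all user-level private mechanisms, for arbitrary linear statistics of samples in a bounded interval. In $\ell_1$ and $\ell_2$, linear bounding with data-independent noise is optimal up to powers of $\log L$ under pure DP, and up to a constant under zCDP.

Two questions remain under pure DP. For unbounded $m^\star$, we place the exponent of $\log L$ in the worst loss only between $1/2$ and $4-p$. We also have not given an efficient implementation of the pure DP mechanism.

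## References

[1] V. A. Rameshwar and A. Tandon, "Bounding user contributions for user-level differentially private mean estimation," arXiv:2502.04749, 2025.

[2] K. Amin, A. Kulesza, A. Muñoz Medina, and S. Vassilvitskii, "Bounding user contributions: A bias-variance trade-off in differential privacy," ICML, 2019.

[3] A. Epasto, M. Mahdian, J. Mao, V. Mirrokni, and L. Ren, "Smoothly bounding user contributions in differential privacy," NeurIPS, 2020.

[4] S. Chaudhuri and T. A. Courtade, "Private estimation when data and privacy demands are correlated," FORC, 2025.

[5] M. Hardt and K. Talwar, "On the geometry of differential privacy," STOC, 2010.

[6] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar, "Unconditional differentially private mechanisms for linear queries," STOC, 2012.

[7] A. Edmonds, A. Nikolov, and J. Ullman, "The power of factorization mechanisms in local and central differential privacy," STOC, 2020.

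[8] A. Nikolov and H. Tang, "General Gaussian noise mechanisms and their optimality for unbiased mean estimation," ITCS, 2024.

[9] A. Nikolov, K. Talwar, and L. Zhang, "The geometry of differential privacy: The sparse and approximate cases," STOC, 2013.

[10] C. A. Choquette-Choo, H. B. McMahan, K. Rush, and A. Thakurta, "Multi-epoch matrix factorization mechanisms for private machine learning," ICML, 2023.

[11] A. Juditsky and A. Nemirovski, "Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss," *Ann. Statist.*, 2018.

[12] G. Pisier, "Grothendieck's theorem, past and present," *Bull. Amer. Math. Soc.*, 2012.

[13] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," TCC, 2016.

[14] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[15] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*, AMS, 2015.

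[16] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, 2017.

[17] B. Maurey, "Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$," *Astérisque* 11, 1974.

[18] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, 1973.

[19] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," ITCS, 2015; arXiv:1408.5099.

[20] M. Talagrand, "Embedding subspaces of $L_1$ into $\ell_1^N$," *Proc. Amer. Math. Soc.*, 1990.

[21] F. McSherry and K. Talwar, "Mechanism design via differential privacy," FOCS, 2007.

## Appendix: Bounding $\kappa_\rho$

The Rényi bound of order $2$ gives $\int(dP_i-dP_0)^2/dP_0\le e^{2\rho}-1$ for $i=1,2$. The triangle inequality in $L^2(P_0)$ then gives $\kappa_\rho\le e^{2\rho}-1$.

Now let $\rho\le1/64$. Put $f=dP_1/dP_2$ and $g=dP_2/dP_0$, and take expectations under $P_2$. For $h\in\{f,g\}$ and $|\lambda|\ge1$, the Rényi bounds in both directions give $\mathbb Eh^\lambda\le e^{2\rho\lambda^2}$. Taking $\lambda=\pm\rho^{-1/2}$ shows that $y=|\log h|/\sqrt\rho$ satisfies $\mathbb Ee^y\le2e^2$. Since $|h-1|^4\le\rho^2y^4e^{y/2}\le c\rho^2e^y$, we have $\|h-1\|_{L^4}\le c\sqrt\rho$. Therefore
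$$\int\frac{(dP_1-dP_2)^2}{dP_0}=\mathbb E[(f-1)^2g]\le e^{2\rho}-1+\|f-1\|_{L^4}^2\,\|g-1\|_{L^2}\le2\rho+c\rho^{3/2}.$$
Hence $2\kappa_\rho/\rho\le1+c\sqrt\rho$, and $K_\rho\le\pi+c\sqrt\rho$.
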